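\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{convention}{Convention}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\Lu}{\mathcal L_1}
\newcommand{\lP}{\underline P}
\newcommand{\lE}{\underline E}
\newcommand{\lF}{\underline F}
\newcommand{\lT}{\underline T}
\newcommand{\lS}{\underline S}
\newcommand{\lQ}{\underline Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Time-uniform error bounds for finite approximations of imprecise Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

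\begin{document}
\maketitle

\begin{abstract}
The credal sets of an imprecise Markov chain generally become more complicated with every step. Their size can be kept bounded by retaining only the lower previsions of finitely many gambles and continuing from the natural extension. Each step then adds an error, and the standard bounds on the total depend on the time horizon or on a coefficient of ergodicity.

We prove that both dependences can be removed. For every homogeneous chain on $s$ states with separately specified rows, there is a set of $O_s(\eps^{-s-1}\log^4(1/\eps))$ gambles that keeps the error below $\eps$ at all times and for all initial models. For inhomogeneous chains $O_s(\eps^{-s})$ gambles per step suffice, if they may change with time and depend on the whole sequence of transition operators. The gambles have to be adapted to the chain: for $s\ge4$, every finite set of gambles gives an error arbitrarily close to $1$ on some chain with positive transition probabilities.
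\end{abstract}

\section{Introduction}
An \emph{imprecise Markov chain} is a Markov chain whose initial and transition probabilities are only known to lie in given convex sets \cite{hartfiel,dchq}. We consider finite state spaces and make the usual assumption that the rows of the transition matrix are specified separately. The distribution at time $t$ is then described by a \emph{coherent lower prevision} $\lP_t$, or equivalently by its \emph{credal set}. Even if the chain is given by a few linear constraints, the number of constraints describing $\lP_t$ may grow without bound.

A natural remedy is to fix a finite set of gambles $\K$, record only the lower previsions of these gambles, and use the \emph{natural extension} for all others. \v Skulj \cite{skulj} bounded the error of one such approximation in terms of the extreme points and normal cones of the resulting credal set. He asked how $\K$ should be chosen, and pointed to imprecise Markov chains as a setting where the accuracy of finite approximations needs to be understood. In that setting there is a further difficulty. If the description is to remain finite, the approximation has to be repeated after every transition, and each time it is applied to a model that is already inexact. In interval analysis the resulting growth of the error is called the \emph{wrapping effect} \cite{moore}.

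The usual way to control such errors is by contraction. This is how coefficients of ergodicity \cite{skuljhable} enter the perturbation bounds of \cite{skuljpert} and the horizon-independent discretisation bounds of \cite{erreygers}. Applied to our problem on $s$ states, it gives accuracy $\eps$ with about $((1-\rho)\eps)^{-(s-2)}$ gambles if the coefficient of ergodicity is $\rho<1$. Without contraction it gives about $(t/\eps)^{s-2}$ gambles for $t$ steps. Neither number is bounded in terms of $s$ and $\eps$. A similar issue arises for invariant polyhedra in control \cite{blanchini} and in the verification of Markov decision processes, where the methods of \cite{akshay} take the number of constraints as an input and can succeed only if an invariant of that size exists.

We show that a number of gambles depending only on $s$ and $\eps$ is always enough. For every homogeneous chain there is a set of $O_s(\eps^{-s-1}\log^4(1/\eps))$ gambles for which the error never exceeds $\eps$, whatever the initial model (Theorem~\ref{thm-hom}). The chain may be periodic or reducible, it may mix arbitrarily slowly, and its rows need not be polyhedra. The exponent is within $3$ of the best possible, because a single approximation already requires order $\eps^{-(s-2)}$ gambles. On our gambles the lower bounds can even be updated \emph{linearly}, by one precise stochastic matrix. As consequences we obtain invariant polyhedra of bounded size and a version for continuous time.

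For inhomogeneous chains we prove that $O_s(\eps^{-s})$ gambles per step suffice, where the gambles vary with time and are chosen with knowledge of all the transition operators (Theorem~\ref{thm-inhom}). Some knowledge of the chain is indispensable. On four or more states, no finite set of gambles has an error bounded away from $1$ on all chains (Theorem~\ref{thm-no}). This applies in particular to lower probabilities and to every grid of gambles, however fine. Our bounds concern the number of gambles, and we do not estimate the time needed to find them.

Section~\ref{s-not} fixes the notation and Section~\ref{s-no} gives the negative result. Section~\ref{s-it} establishes two properties of the iterates of a lower transition operator, with constants that depend only on $s$. The main theorems are proved in Sections~\ref{s-hom} and~\ref{s-inhom}. Section~\ref{s-alg} describes the resulting computation, and Section~\ref{s-con} lists what remains open.

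\section{Notation and basic results}\label{s-not}

\subsubsection*{Gambles and lower previsions}
Let $\X$ be a set of $s\ge2$ states. A \emph{gamble} is a real function on $\X$, and $\Lu$ is the set of gambles with values in $[0,1]$. Inequalities and suprema of gambles are pointwise, real numbers are identified with constant gambles, and $\|\cdot\|$ is the maximum norm. We use $1_x$ both for the indicator of $x$ and for the point mass at $x$.

A \emph{coherent lower prevision} is a functional $\lP(f)=\min_{q\in\M}q\cdot f$, where the \emph{credal set} $\M=\M(\lP)$ is a nonempty closed convex set of probability vectors. We measure errors by the total variation distance
\[
d(\lP,\lP')=\max_{f\in\Lu}|\lP(f)-\lP'(f)|\le1 .
\]
The Euclidean distance of \cite{skulj} is at most $\sqrt2\,d$, so our upper bounds apply to it too.

\subsubsection*{Lower transition operators}
Given a credal set $\T_x$ for each state $x$, let $\T$ be the set of all matrices whose row $x$ belongs to $\T_x$ for every $x$. This is the meaning of \emph{separately specified rows}. The \emph{lower transition operator} is
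\[
\lT f(x)=\min_{q\in\T_x}q\cdot f .
\]
It is monotone, concave, positively homogeneous, constant additive and nonexpansive, and it maps $\Lu$ into itself. Compositions of lower transition operators are lower transition operators. We have $\lT f\le Af$ for all $A\in\T$, and equality holds for at least one $A\in\T$, which we call \emph{optimal} for $f$.

A process $X_0,X_1,\dots$ is \emph{compatible} with $\lT$ if the law of $X_{t+1}$ given the past always belongs to $\T_{X_t}$. If it starts in $x$, then $\EE f(X_t)\ge\lT^tf(x)$.

\subsubsection*{Finite approximations of a chain}
The \emph{natural extension} of assessments $v(g)$, $g\in\K$, is the lower prevision whose credal set consists of all probability vectors $q$ with $q\cdot g\ge v(g)$ for $g\in\K$. We write $R_\K\lP$ for the natural extension of the restriction of $\lP$ to $\K$. Then $R_\K\lP\le\lP$, with equality at the gambles $\lambda g+c$, where $g\in\K$, $\lambda\ge0$ and $c$ is a constant.

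The chain with initial model $\lP_0$ and operators $\lT_1,\lT_2,\dots$ has the marginals $\lP_t(f)=\lP_0(\lT_1\cdots\lT_tf)$. Its \emph{approximation} on finite sets $\K_0,\K_1,\dots$ is
\begin{equation}\label{eq-rec}
\lE_0=R_{\K_0}\lP_0,\qquad \lE_t=R_{\K_t}(\lE_{t-1}\lT_t).
\end{equation}
By induction, $\lE_t\le\lP_t$. In the \emph{homogeneous} case, $\lT_t=\lT$ and $\K_t=\K$ for all $t$.

\begin{convention}\label{conv}
The letter $C$ denotes positive constants that depend only on $s$ and may change from one occurrence to the next. In the propositions and in the proofs of upper bounds, $1/\eps$ is an integer not less than $10$. It is enough to obtain the error $C\eps$, since $\eps$ can then be rescaled.
\end{convention}

Let $\N$ be the set of gambles with values in $\{0,\eps,2\eps,\dots,1\}$ that take both values $0$ and $1$. Then $|\N|\le C\eps^{-(s-2)}$. By normalising and rounding down, we find for each $f\in\Lu$ some $\phi\in\N$, $\lambda\in[0,1]$ and $c$ with
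\begin{equation}\label{eq-net}
f-\eps\le\lambda\phi+c\le f .
\end{equation}
Hence $d(R_\N\lP,\lP)\le\eps$ for every $\lP$. With $\K=\N$, summing the errors of the individual steps gives
\[
d(\lE_t,\lP_t)\le\eps(1+\rho+\dots+\rho^t),\qquad \rho=\max_{f\in\Lu}(\max\lT f-\min\lT f).
\]
These are the standard bounds quoted in the introduction.

\section{No set of gambles serves all chains}\label{s-no}
One might hope that the last estimate is merely pessimistic and that a fine grid always works. This is false.

\begin{thm}\label{thm-no}
Let $s\ge4$, let $\K$ be a finite set of gambles and let $\eps>0$. There is a lower transition operator $\lT$, all of whose matrices are strictly positive, such that for every $\lP_0$ the approximation on $\K$ satisfies
\[
\liminf_{t\to\infty}d(\lE_t,\lP_t)\ge1-\eps .
\]
\end{thm}
\begin{proof}
Choose four states $x,y,a,b$ and numbers $0<\gamma<1/4$ and $0<\delta<1$. Let $\lT'$ have the rows
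\[
\T'_x=\operatorname{conv}\{1_x,\ (1-\gamma\delta)1_y+\gamma\delta1_b\},\qquad
\T'_y=\{(1-\delta)1_x+\delta1_a\},
\]
with all other states absorbing. Put $\kappa=\gamma^2$, $r_a=\kappa\delta$, $r_b=(1-\kappa)\gamma\delta$, $r=r_a+r_b$, and
\[
u=(1-\kappa)1_x+\kappa1_y,\qquad w=(1-r)u+r_a1_a+r_b1_b .
\]
We claim that, for sufficiently small $\delta$,
\begin{equation}\label{eq-blind}
w\cdot g\ge u\cdot\lT'g\qquad\text{for all }g\in\K .
\end{equation}
If $g(x)=g(y)$, this follows by using the second extreme point of $\T'_x$. Otherwise, as $\delta\to0$, the difference of the two sides tends to $\kappa(g(y)-g(x))$ if $g(y)>g(x)$, and to $(1-2\kappa)(g(x)-g(y))$ if $g(x)>g(y)$. Both limits are positive and $\K$ is finite, which proves the claim.

Fix such a $\delta$. Let $\nu$ be the mixture of $u$ and the uniform distribution with weights $1-\gamma$ and $\gamma$. For $0<\omega<1$ define $\lT f=(1-\omega)\lT'f+\omega\,\nu\cdot f$. All its matrices are strictly positive.

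Let $h(b)=1$, $h(x)=\gamma$, $h(y)=(1-\delta)\gamma$, and $h=0$ elsewhere. Then $Ah\le h$ for all $A\in\T'$, and $\nu\cdot h\le2\gamma$. So in the exact chain the probability of $b$ at time $t$ is at most $2\gamma+(1-\omega)^t$.

For the approximation we construct $q_t\in\M(\lE_t)$ of the form $q_t=\alpha_tu+\beta_t1_b+n_t$ with $\alpha_t,\beta_t,n_t\ge0$. Start with $\alpha_0=\beta_0=0$ and $n_0\in\M(\lP_0)$. Fix $A\in\T'$ and set
\[
q_{t+1}=(1-\omega)(\alpha_tw+\beta_t1_b+n_tA)+\omega\nu .
\]
By \eqref{eq-blind}, $q_{t+1}\cdot g\ge q_t\cdot\lT g\ge\lE_t(\lT g)$ for $g\in\K$, so $q_{t+1}\in\M(\lE_{t+1})$. It has the required form with
\[
\alpha_{t+1}=(1-\omega)(1-r)\alpha_t+\omega(1-\gamma),\qquad
\beta_{t+1}=(1-\omega)(\beta_t+r_b\alpha_t).
\]
Thus $\beta_t\to(1-\gamma)(1-\omega)r_b/(\omega+(1-\omega)r)$. Since $r_b/r\ge1-\gamma$, this limit exceeds $1-2\gamma$ for small $\omega$. The gamble $1-1_b$ now gives $\liminf d(\lE_t,\lP_t)\ge1-4\gamma$, and $\gamma$ can be arbitrarily small.
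\end{proof}

\section{Iterates of lower transition operators}\label{s-it}
Put $p=(s+1)!$. By a theorem of Akian and Gaubert \cite{akian}, $\lT^{pt}f$ converges as $t\to\infty$. The convergence can be arbitrarily slow, so we need statements about the whole sequence that hold uniformly in $\lT$.

\subsection{The size of the increments}
We begin with the linear case, which rests on two classical facts. Let $\Theta_n$ be the compact set of all eigenvalues of stochastic matrices of order $n\ge3$. By Perron--Frobenius theory, its points on the unit circle are roots of unity of order at most $n$. By Dmitriev and Dynkin \cite{dd}, it lies in the sector $|\operatorname{Im}\lambda|\le(1-\operatorname{Re}\lambda)\cot(\pi/n)$.

\begin{prop}\label{prop-lin}
Let $A$ be a substochastic matrix of order $n\le s$, and let $\|\cdot\|_*$ be a norm on $\mathbb C^n$ with $\|Av\|_*\le\|v\|_*$ for all $v$. Then
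\[
\sum_{j\ge0}\|(A^{j+p}-A^j)v\|_*\le C\|v\|_* .
\]
\end{prop}
\begin{proof}
The eigenvalues of $A^p$ belong to $\Sigma=\{\lambda^p\colon\lambda\in\Theta_{s+1}\}$. This is a compact subset of $\Theta_{s+1}$ that meets the unit circle only at $1$. Together with the sector condition, this gives
\begin{equation}\label{eq-stolz}
|1-\lambda|\le C(1-|\lambda|)\qquad(\lambda\in\Sigma).
\end{equation}
It suffices to prove $\sum_j\|R^j(R-I)v\|_*\le C\|v\|_*$ for every operator $R$ of norm at most $1$, with spectrum in $\Sigma$, on a complex normed space of dimension at most $s$. We use induction on the dimension.

Choose an eigenvalue $\lambda$ for which $r=|1-\lambda|$ is largest. If $r=0$, then $R=I$, because its powers are bounded. Otherwise $B=r((1+r)I-R)^{-1}$ has norm at most $1$ and eigenvalues of modulus at least $1/2$. The Cayley--Hamilton theorem gives $\|B^{-1}\|_*\le4^s$, and therefore $\|R-I\|_*\le Cr$.

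The vector $v'=(R-\lambda I)v/r$ has norm at most $C\|v\|_*$ and lies in the range of $R-\lambda I$, a proper invariant subspace. Write $d_j=\|R^j(R-I)v\|_*$, and define $d'_j$ in the same way from $v'$. Then $d_{j+1}\le|\lambda|d_j+rd'_j$, so by the induction hypothesis
\[
(1-|\lambda|)\sum_jd_j\le d_0+r\sum_jd'_j\le Cr\|v\|_* .
\]
Now apply \eqref{eq-stolz}.
\end{proof}

The next estimate is a nonlinear counterpart of what is called the Ritt condition in operator theory.

\begin{prop}\label{prop-ritt}
For every lower transition operator $\lT$, every $f\in\Lu$ and every $t\ge0$,
\[
\|\lT^{t+p}f-\lT^tf\|\le\frac{C}{t+1}.
\]
\end{prop}
\begin{proof}
Subtract $1$ from $f$, so that $f_t=\lT^tf$ has values in $[-1,0]$. Let $\Delta_t=f_{t+p}-f_t$. The sequence $\sigma(t)=\|\Delta_t\|$ is nonincreasing.

Fix $n\ge1$, and choose a state $x$ and a sign with $\pm\Delta_{2n}(x)=\sigma(2n)$. Let $A_t$ be optimal for $f_t$ if the sign is $+$, and for $f_{t+p}$ otherwise. Then $\pm\Delta_{t+1}\le A_t(\pm\Delta_t)$. With $q_{2n}=1_x$ and $q_t=q_{t+1}A_t$, we get
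\begin{equation}\label{eq-back}
\sigma(2n)\le q_t\cdot|\Delta_t|\qquad(n\le t\le2n).
\end{equation}

We average these matrices. Put $m=\sum_{t=n}^{2n}q_t$ and
\[
A(y,\cdot)=\frac1{m(y)}\sum_{t=n}^{2n-1}q_{t+1}(y)A_t(y,\cdot),
\]
with a zero row if $m(y)=0$. Then $mA=m-1_x\le m$. So $A$ has no transitions out of the support of $m$, and on that support it does not increase the norm $\|g\|_m=m\cdot|g|$.

Row $y$ of $A$ is an element of $\T_y$ multiplied by a number in $[0,1]$. As $f_t\le0$, the remainders $r_t=Af_t-f_{t+1}$ are nonnegative. Hence
\[
\sum_{t<2n+p}\|r_t\|_m=\sum_{t<2n+p}\bigl(m\cdot f_t-m\cdot f_{t+1}-f_t(x)\bigr)\le Cn .
\]
From $f_{t+1}=Af_t-r_t$ we obtain
\[
\Delta_t=(A^p-I)A^tf-\sum_{i<t}(A^p-I)A^{t-1-i}r_i-\sum_{t\le i<t+p}A^{t+p-1-i}r_i .
\]
Since $\|f\|_m\le n+1$, Proposition~\ref{prop-lin} gives $\sum_{t\le2n}\|\Delta_t\|_m\le Cn$.

For each state $y$, the sum $\sum_{t=n}^{2n}q_t(y)|\Delta_t(y)|$ is at most $m(y)\sigma(n)$ and at most $\sum_{t\le2n}|\Delta_t(y)|$. Its square is therefore at most $Cn\sigma(n)$. Summing \eqref{eq-back} over $t$ yields
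\[
2n\,\sigma(2n)\le C\sqrt{n\sigma(n)} .
\]
Thus $2^k\sigma(2^k)\le C$ for all $k$, and the monotonicity of $\sigma$ completes the proof.
\end{proof}

From now until the end of Section~\ref{s-hom} we write $\lS=\lT^p$ and $f_t=\lS^tf$. For $f\in\Lu$ we have shown that
\begin{equation}\label{eq-ritt}
\|f_{t+1}-f_t\|\le C/(t+1).
\end{equation}

\subsection{Monotonicity outside a few time scales}
The bound \eqref{eq-ritt} is not summable, and it would allow the iterates to oscillate on arbitrarily many time scales. We show that they can increase appreciably only on a bounded number of scales.

\begin{prop}\label{prop-mono}
There is a set $\B\ni0$, which is a union of at most $C$ intervals $[h,(h+1)\eps^{-6}]$ with integers $h\ge0$, such that
\[
f_{t'}\le f_t+C\eps
\]
for all $f\in\Lu$ and all integers $0\le t\le t'$ with $[t,t']\cap\B=\emptyset$.
\end{prop}
\begin{proof}
For $y\in Y\subseteq\X$, let $h(y,Y)$ be the supremum of those $n$ for which some process compatible with $\lS$ starts in $y$ and stays in $Y$ for $n$ steps with probability at least $1-\eps$. We form $\B$ from $h=0$ and all finite values $h(y,Y)$.

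Suppose that $[t,t']$ misses $\B$, and put $w=\lfloor\eps^5t\rfloor$. Then $t>\eps^{-6}$, so $w\ge\eps^6t$. By the definition of $\B$,
\begin{equation}\label{eq-hold}
h(y,Y)\ge w\quad\text{implies}\quad h(y,Y)>t'.
\end{equation}

Start a Markov process in a state $x$, and at step $u$ use a matrix of $\lS$ that is optimal for $f_{t-u-1}$. Then $M_u=f_{t-u}(X_u)$ is a martingale with values in $[0,1]$. Its increments are orthogonal, so one of the first $\eps^{-4}$ consecutive windows $[u_0,u_0+w]$ has $\EE(M_{u_0+w}-M_{u_0})^2\le\eps^4$. By Kolmogorov's inequality, the event
\[
\max_{u_0\le u\le u_0+w}|M_u-M_{u_0}|>\eps
\]
has probability at most $\eps^2$. Call a possible value $y$ of $X_{u_0}$ \emph{good} if the probability of this event given $X_{u_0}=y$ is at most $\eps$. Then $X_{u_0}$ is good with probability at least $1-\eps$.

All the windows lie in $[0,\eps t]$, where $\|f_{t-u}-f_t\|\le C\eps$ by \eqref{eq-ritt}. So from a good $y$ the process stays for $w$ steps in $Y=\{f_t\le f_t(y)+C\eps\}$ with probability at least $1-\eps$. By \eqref{eq-hold}, some compatible process does so for $t'$ steps. Therefore
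\[
\lS^vf_t(y)\le f_t(y)+C\eps\qquad(y\text{ good},\ 0\le v\le t').
\]
If $v=t'-t-u_0\ge0$, it follows that
\[
f_{t'}(x)\le\EE\,\lS^vf_t(X_{u_0})\le\EE f_t(X_{u_0})+C\eps\le\EE M_{u_0}+C\eps=f_t(x)+C\eps .
\]
Otherwise $t'\le(1+\eps)t$, and \eqref{eq-ritt} gives the result directly.
\end{proof}

Approximate monotonicity is not enough for us, because its errors could add up. We replace it by exact monotonicity.

\begin{cor}\label{cor-z}
For every $f\in\Lu$ there are gambles $z(t)$, $t\in[0,\infty)$, depending affinely on $t$ between consecutive integers, such that $z(0)=f$ and:
\begin{enumerate}[(i)]
\item $\lS z(t)\ge z(t+1)$ for all $t\ge0$;
\item $\|z(t)-f_t\|\le C\eps$ for integers $t$, and $\|z(t')-z(t)\|\le C\eps+C\log(t'/t)$ for $0<t\le t'$;
\item $z(t+1)\le z(t)$ if the integers $t$ and $t+1$ are outside $\B$;
\item $\int_0^\infty\|z'(t)\|\,dt\le C\log(1/\eps)$.
\end{enumerate}
\end{cor}
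\begin{proof}
The nonnegative integers outside $\B$ form at most $C$ runs of consecutive numbers. For $t$ in a run $J$, let $y_t=\sup\{f_u\colon u\in J,\ u\ge t\}$. For $t\in\B$, let $y_t=f_t$. Then $f_t\le y_t\le f_t+C\eps$ by Proposition~\ref{prop-mono}.

Monotonicity of $\lS$ gives $\lS y_t\ge y_{t+1}$, except when a run begins at $t+1$, in which case $\lS y_t\ge y_{t+1}-C\eps$. Obtain $z(t)$ from $y_t$ by subtracting this constant $C\eps$ once for every run that has begun by time $t$, and interpolate linearly. Then (i) holds by concavity of $\lS$, (ii) follows from \eqref{eq-ritt}, and (iii) holds by construction. In (iv), each run and its two adjacent steps contribute at most $C$, and each interval of $\B$ contributes at most $C\log(1/\eps)$ by \eqref{eq-ritt}.
\end{proof}

\section{Error bounds for homogeneous chains}\label{s-hom}

\subsection{Replacing the iterates by a finite chain}
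If $\K$ could contain all the iterates $\lT^tf$, then \eqref{eq-rec} would be exact at $f$. We replace this infinite sequence by finitely many gambles, which are visited in turn with random waiting times. The waiting times are used as in Erlang's method of stages. The gambles are averages of $z$, which allows us to use the concavity of $\lS$ in place of smoothness.

\begin{prop}\label{prop-ladder}
For every $\lT$ and $f\in\Lu$ there are a family of at most $C\eps^{-3}\log^4(1/\eps)$ gambles $g_j$, with $g_0=f$, and a stochastic matrix $\Pi$ with at most two nonzero entries in each row, such that:
\begin{enumerate}[(i)]
\item $\lT g_i\ge\sum_j\Pi_{ij}g_j$ for every $i$;
\item the Markov chain $J_t$ with matrix $\Pi$ and $J_0=0$ satisfies $\EE\|g_{J_t}-\lT^tf\|\le C\eps$ for all $t$;
\item every $g_j$ is within $C\eps$ of some iterate $\lT^tf$.
\end{enumerate}
\end{prop}
\begin{proof}
It is enough to prove this with $\lS$ in place of $\lT$. Indeed, we can then use the gambles $\lT^ig_j$ for $0\le i<p$. We move from $(j,i)$ to $(j,i+1)$ if $i<p-1$, and from $(j,p-1)$ to $(j',0)$ with probability $\Pi_{jj'}$. Property (i) is preserved, and so are (ii) and (iii), since $\lT$ is nonexpansive.

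Let $z$ be as in Corollary~\ref{cor-z}, and put $\Lambda=\log(1/\eps)$, $\eta=1/\lceil\Lambda/\eps\rceil$ and $j_0=\eta^{-2}$. Define times by
\[
\theta_0=0,\qquad\theta_{j+1}=\theta_j+d_j,\qquad d_j=\max\{1,\eta^2\theta_j\}.
\]
Thus $\theta_j=j$ for $j\le j_0$, and afterwards the times grow geometrically.

\medskip\noindent\emph{Step 1: averaging.}
Let $U$ have the symmetric triangular density $\psi$ on $[1,1+\eta]$. This density is bounded by $2/\eta$ and has Lipschitz constant $4/\eta^2$. Set $b_j=z(j)$ for $j<j_0$, and $b_j=\EE z(\theta_jU)$ for $j\ge j_0$. By Corollary~\ref{cor-z}(ii), $\|b_j-z(\theta_j)\|\le C\eps$. We claim that there are numbers $c_j\ge0$ with
\begin{equation}\label{eq-slack}
\lS b_j\ge b_j+\frac{b_{j+1}-b_j-c_j}{d_j},\qquad\sum_jc_j\le C\eps .
\end{equation}
For $j<j_0-1$ we take $c_j=0$, and for $j=j_0-1$ we take $c_j=C\eps$.

Let $j\ge j_0$, and write $\theta=\theta_j$, so that $d_j=\eta^2\theta$ and $1/\theta\le\eta^2$. By concavity, $\lS b_j\ge\EE z(\theta U+1)$. For a bounded random time $V\ge0$ we have $\EE z(V)=z(0)+\int_0^\infty z'(t)\Pr(V>t)\,dt$. Consequently
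\[
d_j\bigl(\EE z(\theta U+1)-b_j\bigr)-(b_{j+1}-b_j)=\int_0^\infty z'(t)\,k(t/\theta)\,dt,
\]
where, with $\Psi(r)=\Pr(U>r)$,
\[
k(r)=d_j\bigl[\Psi(r-1/\theta)-\Psi(r)\bigr]-\bigl[\Psi(r/(1+\eta^2))-\Psi(r)\bigr].
\]
The function $k$ vanishes outside $[1,1+3\eta]$. On this interval we apply
\[
\Psi(r-a)-\Psi(r)=a\psi(r)+O(a^2/\eta^2)
\]
with $a=1/\theta$ and with $a=r\eta^2/(1+\eta^2)=\eta^2+O(\eta^3)$. Both terms of $k$ equal $\eta^2\psi(r)+O(\eta^2)$, so $|k|\le C\eta^2$. We may therefore take
\[
c_j=C\eta^2\int_{\theta_j}^{(1+3\eta)\theta_j}\|z'(t)\|\,dt .
\]
Each $t$ belongs to at most $C/\eta$ of these ranges. By Corollary~\ref{cor-z}(iv), the sum of these $c_j$ is at most $C\eta\Lambda\le C\eps$. This proves \eqref{eq-slack}.

Since $\B$ is bounded, $z$ is eventually nonincreasing. It has a limit $b_\infty=z(\infty)$, and $\lS b_\infty\ge b_\infty$. Put $\theta_\infty=\infty$ and $g_j=b_j-\sum_{i<j}c_i$ for $0\le j\le\infty$. Then $\|g_j-z(\theta_j)\|\le C\eps$, which gives (iii), and
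\begin{equation}\label{eq-step}
\lS g_j\ge(1-1/d_j)\,g_j+g_{j+1}/d_j\quad(j<\infty),\qquad\lS g_\infty\ge g_\infty .
\end{equation}

\medskip\noindent\emph{Step 2: discarding indices.}
Let $\B'$ consist of $\B$ and the times at which $\int_0^t\|z'\|$ first reaches $\eps,2\eps,\dots$. At most $C\Lambda/\eps$ points have been added. We \emph{keep} a finite index $j$ if $[\theta_j/2,\theta_j/\eps]$ meets $\B'$, and we also keep $\infty$. All $j\le j_0$ are kept, since $j_0\le\eps^{-4}$. Each interval of $\B$ and each added point accounts for at most $C\Lambda/\eta^2$ further indices. So at most $C\eps^{-3}\Lambda^4$ indices are kept.

For a finite kept index $j$, let $j^+$ be the next kept index. Suppose that $j^+>j+1$. The intervals $[\theta_i/2,\theta_i/\eps]$ with $j<i<j^+$ overlap and miss $\B$. By Corollary~\ref{cor-z}(iii), $z$ is nonincreasing from $\theta_{j+1}$ to $(1+\eta)\theta_{j^+}$. Hence $g_{j+1}\ge g_{j^+}$, and \eqref{eq-step} remains true with $g_{j^+}$ in place of $g_{j+1}$.

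Let $\Pi$ move from $j$ to $j^+$ with probability $1/d_j$ and stay at $j$ otherwise, with $\infty$ absorbing. Then (i) holds.

\medskip\noindent\emph{Step 3: timing.}
Fix $t$ and let $V=\theta_{J_t}$. It remains to show that $\EE\|z(V)-z(t)\|\le C\eps$. If $t\le j_0$, then $V=t$, so assume $t>j_0$.

For $a\ge1$, let $W(a)$ be the first $n$ with $\theta_{J_n}\ge a$. This is a sum of independent geometric waiting times, one for each kept $j$ with $\theta_j<a$. They have means $d_j$ and variances $d_j^2-d_j\le\eta^2\theta_jd_j$. The sum of all $d_j$ with $\theta_j<a$, kept or not, lies between $a$ and $a+\max\{1,\eta^2a\}$. In particular, $\operatorname{Var}W(a)\le2\eta^2a^2$.

Let $4\eps\le\alpha\le1/2$. For $a=(1-\alpha)t$ we have $\EE W(a)\le(1-\alpha/2)t$. By Chebyshev's inequality,
\[
\Pr\bigl(V<(1-\alpha)t\bigr)=\Pr\bigl(W(a)>t\bigr)\le C\eta^2/\alpha^2 .
\]
Let $\tau$ be the first point of $\B'$ in $[t,\infty)$, or $\infty$ if there is none. The variation of $z$ between $t$ and $\tau$ is at most $\eps$. If $\tau$ is finite, take $a=(1+\alpha)\tau$. A discarded index with $\theta_j<a$ must have $\theta_j<\eps\tau$, so the $d_j$ of such indices sum to at most $2\eps\tau$. Thus $\EE W(a)\ge(1+\alpha/2)\tau$, and
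\[
\Pr\bigl(V\ge(1+\alpha)\tau\bigr)\le\Pr\bigl(W(a)\le\tau\bigr)\le C\eta^2/\alpha^2 .
\]
Outside these two events, Corollary~\ref{cor-z}(ii) gives $\|z(V)-z(t)\|\le C\alpha$. Therefore
\[
\Pr\bigl(\|z(V)-z(t)\|>C\alpha\bigr)\le C\eps^2/\alpha^2\qquad(4\eps\le\alpha\le1/2).
\]
Since $\|z\|\le C$, integration over $\alpha$ proves (ii).
\end{proof}

\subsection{The uniform bound}

\begin{thm}\label{thm-hom}
Let $\lT$ be a lower transition operator on $s$ states and let $0<\eps\le1/2$. There are gambles $g_1,\dots,g_N$, with
\[
N\le C\eps^{-s-1}\log^4(1/\eps),
\]
such that the approximation \eqref{eq-rec} on $\K=\{g_1,\dots,g_N\}$ satisfies
\[
d(\lE_t,\lP_t)\le\eps\qquad\text{for every }\lP_0\text{ and every }t\ge0 .
\]
Moreover, there is a stochastic matrix $\Pi$, independent of $\lP_0$ and with at most two nonzero entries in each row, with the following property. If $v_i=\lP_0(g_i)$ and $\lF_t$ is the natural extension of the assessments $g_i\mapsto(\Pi^tv)_i$, then $\lF_t\le\lE_t\le\lP_t$ and $d(\lF_t,\lP_t)\le\eps$ for all $t$.
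\end{thm}
\begin{proof}
Apply Proposition~\ref{prop-ladder} to every $\phi\in\N$. List all the gambles obtained, and combine the matrices into a block diagonal matrix $\Pi$. The bound on $N$ follows from $|\N|\le C\eps^{-(s-2)}$. By \eqref{eq-rec} and coherence,
\[
\lE_t(g_i)=\lE_{t-1}(\lT g_i)\ge\sum_j\Pi_{ij}\lE_{t-1}(g_j).
\]
Hence $\lE_t(g_i)\ge(\Pi^tv)_i$. So $\lF_t$ is well defined and $\lF_t\le\lE_t$. For $\phi\in\N$ and its chain $J_t$,
\[
\lF_t(\phi)\ge\EE\,\lP_0(g_{J_t})\ge\lP_0(\lT^t\phi)-\EE\|g_{J_t}-\lT^t\phi\|\ge\lP_t(\phi)-C\eps .
\]
By \eqref{eq-net}, $\lF_t(f)\ge\lP_t(f)-C\eps$ for all $f\in\Lu$.
\end{proof}

\begin{rem}\label{rem-lower}
For $s\ge3$, a standard argument shows that $N\ge\eps^{-(s-2)}/C$ is necessary even at $t=0$. Project the nonconstant gambles of $\K$ onto the hyperplane of gambles with sum zero. By comparing volumes on the sphere, there is a Euclidean unit vector $f$ in this hyperplane that makes an angle of at least $\vartheta=N^{-1/(s-2)}/C$ with all the projections and their negatives. Let $\M(\lP_0)$ be the $(s-2)$-dimensional ball of radius $r=1/(2s)$ orthogonal to $f$, centred at the uniform distribution $u$. Then $u-(r\sin\vartheta)f\in\M(\lE_0)$, so the error is at least $\vartheta/C$.
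\end{rem}

\subsection{Invariant polyhedra and continuous time}
Call a credal set $\M$ \emph{invariant} if $qA\in\M$ for all $q\in\M$ and $A\in\T$. An example is the closed convex hull of all distributions that the chain can ever reach.

\begin{cor}\label{cor-inv}
The gambles in Theorem~\ref{thm-hom} can be chosen so that every invariant credal set $\M$ is contained in an invariant credal set
\[
\M'=\{q\colon q\cdot g_i\ge v'_i\text{ for }i=1,\dots,N\}
\]
whose lower prevision is within distance $\eps$ of that of $\M$.
\end{cor}
\begin{proof}
Use the construction above, and let $\lP_0$ be the lower prevision of $\M$. Let $v'_i$ be the minimum of $\lP_0(g_j)$ over all $j$ reachable from $i$ under $\Pi$, including $i$ itself. Then $\M\subseteq\M'$ and $\Pi v'\ge v'$. For $q\in\M'$ and $A\in\T$ we get $qA\cdot g_i\ge q\cdot\lT g_i\ge(\Pi v')_i\ge v'_i$, so $\M'$ is invariant.

Invariance of $\M$ gives $\lP_0(\lT^t\phi)\ge\lP_0(\phi)$. By Proposition~\ref{prop-ladder}(iii), the initial index $i$ of the block of $\phi\in\N$ therefore has $v'_i\ge\lP_0(\phi)-C\eps$. Now apply \eqref{eq-net}.
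\end{proof}

In the language of \cite{akshay}, a convex safety property that holds with margin $\eps$ under all strategies of a Markov decision process has an affine inductive invariant whose size depends only on $s$ and $\eps$.

\begin{rem}
Separate specification of the rows cannot be dropped here, even if no bound on the number of constraints is required. It is undecidable whether a probabilistic automaton accepts some word with probability above $3/4$, given that otherwise it accepts every word with probability at most $1/4$ \cite{mhc}. If nearby invariant polyhedra existed for every finite set of stochastic matrices, we could decide this by searching in parallel for such a word and, using the decidability of the theory of the reals, for an invariant polyhedron that excludes it.
\end{rem}

A chain in continuous time is given by a \emph{lower transition rate operator} $\lQ$, for which $I+\delta\lQ$ is a lower transition operator whenever $\delta>0$ is small. The solution $e^{t\lQ}f$ of $\dot y=\lQ y$, $y(0)=f$, defines lower transition operators $e^{t\lQ}$, and it has a limit as $t\to\infty$ (see \cite{debock,erreygers}). A smaller time step now means more natural extensions per unit of time. Nevertheless, one set of gambles serves all small steps.

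\begin{cor}\label{cor-ct}
For every $\lQ$ and $0<\eps\le1/2$ there are $\delta_0>0$ and a set $\K$ of at most $C\eps^{-s-1}\log^4(1/\eps)$ gambles with the following property. For all $0<\delta\le\delta_0$, all $\lP_0$ and all $n$, the approximation on $\K$ with operator $I+\delta\lQ$ satisfies $d(\lE_n,\lP_0e^{n\delta\lQ})\le\eps$.
\end{cor}
\begin{proof}
For $\phi\in\N$ write $\phi(t)=e^{t\lQ}\phi$. We choose $\delta_0$ so small that, for every $\phi\in\N$:
\begin{enumerate}[(a)]
\item $\|(I+\delta\lQ)^n\phi-\phi(n\delta)\|\le\eps$ for all $n$ and all $\delta\le\delta_0$;
\item $\EE\|\phi(V)-\phi(t)\|\le\eps$ for all $t$ and all random $V\ge0$ with mean $t$ and variance at most $t\delta_0$.
\end{enumerate}
On a bounded time interval, (a) follows from the convergence of Euler's method. It extends to all later times because $\lQ\phi(\infty)=0$, so neither evolution can increase its distance from $\phi(\infty)$. For bounded $t$, (b) follows from the Lipschitz continuity of $\phi(\cdot)$. For large $t$ it follows from the existence of the limit and from $\Pr(V<t/2)\le4\delta_0/t$.

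Construct $\K$ and $\Pi$ for $I+\delta_0\lQ$. If $\delta=\beta\delta_0$, then Proposition~\ref{prop-ladder}(i) holds for $I+\delta\lQ$ with the matrix $(1-\beta)I+\beta\Pi$. Taking $n$ steps with this matrix amounts to taking $B$ steps with $\Pi$, where $B$ is binomial with parameters $n$ and $\beta$. As in Theorem~\ref{thm-hom}, and then by (a) and (b) with $V=B\delta_0$,
\[
\lE_n(\phi)\ge\EE\,\lP_0\bigl((I+\delta_0\lQ)^B\phi\bigr)-C\eps\ge\lP_0(\phi(n\delta))-C\eps .
\]
Also $\lE_n(\phi)\le\lP_0((I+\delta\lQ)^n\phi)\le\lP_0(\phi(n\delta))+\eps$. We conclude by \eqref{eq-net}.
\end{proof}

\section{Error bounds for inhomogeneous chains}\label{s-inhom}
When the operator changes with time, the estimates of Section~\ref{s-it} fail, and we argue differently. We follow a bounded number of exact trajectories of gambles. Every other trajectory is followed for a while, and is then replaced by an older one that lies almost below it and ends near it. The point is to make the number of replacements independent of both the horizon and $\eps$.

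The argument borrows three ideas. States carrying substantial mass play a role like the one they have in the decomposition--separation theorem \cite{sonin}. The splitting of time into a hierarchy of bounded depth is modelled on Simon's factorisation forests \cite{simon}. The selection of the retained trajectories resembles smooth histograms \cite{bo}. No result from these papers is used.

\subsection{Products of stochastic matrices}
For $k\le s$, let $D_k(A)$ be the largest absolute row sum of the matrix of $k\times k$ minors of $A$, and let $D_{s+1}=0$. By the Cauchy--Binet formula, $D_k(BA)\le D_k(B)D_k(A)$. For stochastic $A$ we have $D_1(A)=1$, and expanding the minors shows that $D_k(A)\le1$.

\begin{prop}\label{prop-rank}
Let $A$ and $B$ be stochastic matrices of order $s$ with $D_k(BA)\ge1/2$ and $D_{k+1}(A)\le\eps$. Then $\|Aw\|\le C(\|BAw\|+\eps\|w\|)$ for every gamble $w$.
\end{prop}
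\begin{proof}
We may assume that $\eps$ is small in terms of $s$, since otherwise the claim is trivial. Up to factors depending on $s$, $D_k$ is the product of the $k$ largest singular values $\sigma_1,\dots,\sigma_k$, and for stochastic matrices these are at most $\sqrt s$. Hence $\sigma_k(BA)\ge1/C$, then $\sigma_k(A)\ge1/C$, and then $\sigma_{k+1}(A)\le C\eps$, where $\sigma_{s+1}=0$.

Choose $A'$ of rank $k$ with $\|A-A'\|\le C\eps$. Then $\sigma_k(BA')\ge1/C$, so $A'$ and $BA'$ have the same kernel. If $w'$ is the component of $w$ orthogonal to this kernel, then $\|A'w\|\le C\|w'\|\le C\|BA'w\|$. Replacing $A'$ by $A$ costs at most $C\eps\|w\|$ on each side.
\end{proof}

\subsection{Tracking trajectories}
Gambles move backwards through the chain, so it is convenient to reverse time. Fix a horizon $L$ and put $\lS_t=\lT_{L+1-t}$ for $1\le t\le L$. For $u\le t$ write $\lS_{u,t}=\lS_t\cdots\lS_{u+1}$, and similarly $A_{u,t}=A_t\cdots A_{u+1}$ for matrices. In this subsection, intervals are intervals of integers in $[0,L]$.

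We say that sets $\K_t\subseteq\Lu$, $t\in I=[a,e]$, \emph{track $I$ with error $\beta$} if for all $u\in I$ and $f\in\Lu$ there is a \emph{path} $g_u,\dots,g_e$ with
\begin{equation}\label{eq-path}
g_u\le f,\qquad g_t\le\lS_tg_{t-1}\quad(u<t\le e),\qquad g_e\ge\lS_{u,e}f-\beta,
\end{equation}
in which each $g_t$ has the form $\lambda g+c$ with $g\in\K_t$, $\lambda\in[0,1]$ and $c$ constant.

\begin{prop}\label{prop-track}
Every interval can be tracked with error $C\eps$ by sets of at most $C\eps^{-s}$ gambles.
\end{prop}
\begin{proof}
A \emph{flow} on $I=[a,e]$ consists of probability vectors $m_t$, $t\in I$, and matrices $A_t$ of $\lS_t$ such that $m_{t-1}=m_tA_t$. The average of the vectors of two flows again belongs to a flow, because the rows are convex and separately specified.

For $1\le r,k\le s$, say that $I$ has \emph{type $(r,k)$} if it has a flow in which every $m_t$ has at least $r$ entries not less than $2^{-r}/s$, and $D_k(A_{a,e})\ge1/2$. Every interval has type $(1,1)$. We use downward induction on the type, in lexicographic order. There are $s^2$ types, so the constants may grow at each stage.

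\medskip\noindent\emph{Step 1: splitting the interval.}
Let $I$ have type $(r,k)$, fix a flow that shows this, and put $H_t=\{x\colon m_t(x)\ge2^{-r}/s\}$. For $J=[u,v]\subseteq I$, consider the processes $Y_v,Y_{v-1},\dots,Y_u$ whose step from $t$ to $t-1$ is compatible with $\lS_t$. Let $\pi(J)$ be the largest probability with which such a process has $Y_t\notin H_t$ for all $t\in J$. Conditioning at time $v$ gives $\pi([u,w])\le\pi([u,v])\,\pi([v,w])$.

Call $J=[u,v]$ \emph{short} if $u=v$, or $D_{k+1}(A_{u,v})\ge1/2$, or $\pi(J)\ge1/2$. In the first case $\N$ tracks $J$. In the second, $J$ has type $(r,k+1)$. In the third, the marginals of the process form a flow that at each time gives mass at least $1/(2s)$ to some state outside $H_t$. Its average with $(m_t)$ shows that $J$ has type $(r+1,1)$. So by induction the proposition holds for short intervals. For $(r,k)=(s,s)$ only the first case can occur, which starts the induction.

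Put $u_1=a$, and let $u_{i+1}$ be the first time in $I$ after $u_i$ for which $[u_i,u_{i+1}]$ is not short. Let $u_n$ be the last time so defined. Then $I$ is partitioned into the short intervals $I_i=[u_i,u_{i+1}-1]$, $i<n$, and $I_n=[u_n,e]$. With $M=\lceil\log_2(1/\eps)\rceil$, submultiplicativity gives
\begin{equation}\label{eq-block}
D_{k+1}(A_{u_i,u_{i+M}})\le\eps,\qquad\pi([u_i,u_{i+M}])\le\eps\qquad(i+M\le n).
\end{equation}

\medskip\noindent\emph{Step 2: linear trajectories.}
A \emph{seed} is a pair $(i,\phi)$ with $1\le i\le n$ and $\phi\in\N$. Its trajectory is $f_t=\lS_{u_i,t}\phi$ for $t\ge u_i$. Put $M'=2M/\eps$, and call the seed \emph{early} if $i+M'\le n$.

The numbers $m_t\cdot f_t$ lie in $[0,1]$ and are nonincreasing, since $f_t\le A_tf_{t-1}$. For an early seed we can therefore choose $j\in[i,i+M'-2M]$ so that the times $v=u_j$, $v'=u_{j+M}$ and $v''=u_{j+2M}$ satisfy
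\[
m_v\cdot f_v-m_{v''}\cdot f_{v''}\le\eps .
\]
For $t\ge v$ let $h_t=A_{v,t}f_v$. Then $f_t\le h_t$ and $m_t\cdot h_t=m_v\cdot f_v$. So $m_t\cdot(h_t-f_t)\le\eps$ on $[v,v'']$, and hence
\begin{equation}\label{eq-heavy}
h_t(x)\le f_t(x)+C\eps\qquad(x\in H_t,\ v\le t\le v'').
\end{equation}
Fix a state $x_0$, and put $\mu=h_e(x_0)$, $\tilde f_t=f_t-\mu$ and $\tilde h_t=h_t-\mu$. We classify the early seeds by the cell of a grid of side $\eps$ that contains $\tilde h_e$. There are at most $C\eps^{-(s-1)}$ classes.

\medskip\noindent\emph{Step 3: comparison within a class.}
Take two seeds in the same class, mark the data of one of them by a star, and suppose that $v^*\le v$. We claim that
\begin{equation}\label{eq-comp}
\tilde f^*_t\le\tilde f_t+C_1\eps\qquad(v''\le t\le e),
\end{equation}
where $C_1$ depends only on $s$.

Apply Proposition~\ref{prop-rank} with $A=A_{v,v'}$, $B=A_{v',e}$ and $w=\tilde h^*_v-\tilde h_v$. Its assumptions hold by \eqref{eq-block} and because $D_k(A_{v,e})\ge D_k(A_{a,e})\ge1/2$. Since $\|w\|\le2$ and $\|BAw\|=\|\tilde h^*_e-\tilde h_e\|\le\eps$, we get $\|\tilde h^*_t-\tilde h_t\|\le C\eps$ for $t\ge v'$. Combining this with $\tilde f^*_t\le\tilde h^*_t$ and \eqref{eq-heavy}, we obtain
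\[
\tilde f^*_t(x)-\tilde f_t(x)\le C\eps\qquad(x\in H_t,\ v'\le t\le v'').
\]
Now start a process at time $v''$ in an arbitrary state, and in the step from $t$ to $t-1$ use a matrix optimal for $f_{t-1}$. As $t$ decreases, $(\tilde f^*_t-\tilde f_t)(Y_t)$ is a submartingale bounded by $2$. Stop it when $Y_t\in H_t$ for the first time, or at $v'$. By \eqref{eq-block}, it stops outside $H_t$ with probability at most $\eps$. Optional stopping gives \eqref{eq-comp} at $t=v''$. Monotonicity and constant additivity extend it to later times.

\medskip\noindent\emph{Step 4: the retained trajectories.}
Go through the seeds of each class in order of increasing $v$. \emph{Retain} a seed unless a previously retained seed of its class satisfies
\begin{equation}\label{eq-retain}
\tilde f^*_e\ge\tilde f_e-(C_1+1)\eps .
\end{equation}
Let $G$ be the pointwise maximum of the gambles $\tilde f^*_e$ retained so far in the class. By \eqref{eq-comp}, $G$ exceeds the most recent of them by at most $C_1\eps$. So each newly retained seed raises some coordinate of $G$ by more than $\eps$. Since $-1\le G\le1$, a class has at most $2s/\eps+1$ retained seeds. In total there are at most $C\eps^{-s}$.

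For $t\in I_l$, let $\K_t$ consist of the set used to track $I_l$ at time $t$, the gambles $f_t$ of all seeds $(i,\phi)$ with $l-M'\le i\le l$, and the gambles $f_t$ of all retained seeds with $i\le l$. Then
\[
|\K_t|\le C\eps^{-s}+(M'+1)|\N|\le C\eps^{-s}.
\]

Every seed $(i,\phi)$ has a path from $\phi$ at time $u_i$ with error at most $(2C_1+1)\eps$. If the seed is retained or is not early, its own trajectory is such a path. Otherwise take a retained seed satisfying \eqref{eq-retain}, and follow $f_t$ for $t<v''$ and $\tilde f^*_t+\mu-C_1\eps$ for $t\ge v''$. The step into $v''$ is valid by \eqref{eq-comp}, and the final error is bounded by \eqref{eq-retain}.

Finally, let $u\in I_i$ and $f\in\Lu$ be arbitrary. Follow the path provided for $I_i$. If $i=n$, we are done. Otherwise, applying $\lS_{u_{i+1}}$ to its last gamble gives at least $\lS_{u,u_{i+1}}f-C_2\eps$, where $C_2\eps$ is the error for short intervals. Approximate $\lS_{u,u_{i+1}}f$ from below by $\lambda\phi+c$ as in \eqref{eq-net}. Continue with the path of the seed $(i+1,\phi)$, multiplied by $\lambda$ and shifted by $c-C_2\eps$. The result satisfies \eqref{eq-path} with $\beta=(C_2+2C_1+2)\eps$.
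\end{proof}

\subsection{The uniform bound}

\begin{thm}\label{thm-inhom}
Let $\lT_1,\lT_2,\dots$ be any finite or infinite sequence of lower transition operators on $s$ states, and let $0<\eps\le1/2$. There are sets $\K_0,\K_1,\dots$ of at most $C\eps^{-s}$ gambles each, depending on the whole sequence, such that the approximation \eqref{eq-rec} satisfies $d(\lE_t,\lP_t)\le\eps$ for every $\lP_0$ and every $t$.
\end{thm}
\begin{proof}
For a finite horizon $L$, apply Proposition~\ref{prop-track} to $[0,L]$ and restore the original direction of time. For every $t$ and $f\in\Lu$ we obtain gambles $g_t,\dots,g_0$ with
\begin{equation}\label{eq-final}
g_t\le f,\qquad g_{u-1}\le\lT_ug_u\quad(1\le u\le t),\qquad g_0\ge\lT_1\cdots\lT_tf-C\eps,
\end{equation}
where $g_u=\lambda_uk_u+c_u$ with $k_u\in\K_u$ and $\lambda_u\in[0,1]$. The operation $R_{\K_u}$ does not change the value at $g_u$, so $\lE_u(g_u)=\lE_{u-1}(\lT_ug_u)\ge\lE_{u-1}(g_{u-1})$. Therefore
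\[
\lE_t(f)\ge\lE_0(g_0)=\lP_0(g_0)\ge\lP_t(f)-C\eps .
\]

For an infinite sequence, construct the sets for each $L$ and write them as lists of a common length in the compact set $\Lu$. By a diagonal argument, along a subsequence of horizons the list at each time converges. Take the limits as the sets $\K_u$. For fixed $t$ and $f$, the constants $c_u$ in \eqref{eq-final} are bounded, because $-C\eps\le\max g_0\le\max g_u\le1$. So along a further subsequence the gambles $g_u$ converge. Their limits satisfy \eqref{eq-final} for the limiting sets, and the same conclusion follows.
\end{proof}

\section{Algorithm}\label{s-alg}
\subsection{Outline}
For a homogeneous chain, Theorem~\ref{thm-hom} separates the computation into two stages. The first constructs the gambles $g_i$ and the matrix $\Pi$, and depends only on $\lT$ and $\eps$. The second takes an initial model $\lP_0$, a time $t$ and a gamble $f$. It evaluates $v_i=\lP_0(g_i)$, forms $\Pi^tv$, and minimises $q\cdot f$ over the probability vectors with $q\cdot g_i\ge(\Pi^tv)_i$ for all $i$. The minimum is $\lF_t(f)$, and
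\[
\lF_t(f)\le\lP_t(f)\le\lF_t(f)+\eps(\max f-\min f).
\]

\subsection{Complexity estimation}
In the second stage a time step costs $O(N)$ arithmetic operations and involves no optimisation. Alternatively, repeated squaring gives $\Pi^tv$ in $O(N^3\log t)$ operations. Each further gamble costs one linear program with $s$ variables and $N$ assessments, and the recursion over time does not have to be restarted. That the bounds are conservative for all times and initial models can be verified with $N$ evaluations of $\lT$, by checking Proposition~\ref{prop-ladder}(i).

We make no such claim for the first stage. As described, it uses the iterates of $\lT$ at arbitrarily large times, and our constants grow rapidly with $s$.

\section{Conclusions}\label{s-con}
On a finite state space with separately specified rows, the growth of the credal sets of an imprecise Markov chain can be stopped at a size that depends only on the number of states and on the accuracy. Repeated natural extension is then accurate for all time, without any ergodicity assumption. From four states on, this requires gambles chosen for the transition operator, since no fixed refinement of lower probabilities gives a nontrivial guarantee for all chains.

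Three questions remain. For $s\ge3$, the best exponent of $1/\eps$ lies between $s-2$ and $s+1$ in the homogeneous case, and between $s-2$ and $s$ for time-varying sets, and we have not determined it. An efficient construction of the gambles would be needed for practical use. Finally, we do not know whether the sets $\K_t$ in Theorem~\ref{thm-inhom} can be chosen from $\lT_1,\dots,\lT_t$ alone.

\end{document}
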